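# RS²: An Optimal Reweighting of the S² Algorithm with Application to Vertex-Transitive Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the S² algorithm of Dasarathy, Nowak and Zhu can be from optimal once the graph is fixed. Its worst-case loss on $n$ vertices is a factor $\Theta(\log n)$. On vertex-transitive graphs the loss is $\Theta(\log\log n)$, apart from an additive search cost. The competitor is a deterministic polynomial time algorithm, RS², which learns edge lengths as it queries. Given one labeled vertex in each of the $k$ components of a labeling, RS² recovers the labeling with $O\big(|\partial C|(1+\sum_j 1/\psi(2^j))\big)$ queries. Here $\partial C$ is the set of boundary vertices and $\psi$ is the isoperimetric profile of the graph. A matching lower bound shows that this dependence on $\psi$ is optimal. On every vertex-transitive graph, of any degree, RS² needs only $O(|\partial C|)+k\lceil\log_2 n\rceil$ queries.

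## 1 Introduction

Consider a known graph whose vertices carry hidden binary labels. A learner asks for labels one at a time and tries to find the set $C$ of edges whose ends disagree. The S² algorithm of Dasarathy, Nowak and Zhu [8] always queries the midpoint of a shortest path between opposite labels. Apart from a random sampling phase, it makes
$$O\big(m\log n+|\partial C|\,(1+\log\kappa)\big)\tag{1}$$
queries. Here $\partial C$ is the set of endpoints of $C$, $m$ is the number of adjacent pairs of components of the labeling, and $\kappa$ measures how far apart the cut edges are.

The bound (1) is nearly tight in the worst case over graphs. Its authors ask whether S² is also near optimal when the graph is fixed in advance [8, Remark 5]. They treat the two dimensional grid and leave other families open [8, Appendix D.2]. We answer their question in the negative, and we find the order of the gap both for general graphs and for vertex-transitive graphs. Our contributions are as follows.

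- **A reweighted algorithm, RS².** It looks at the same path as S², but chooses its query according to a metric that it learns from the labels. It is deterministic and runs in polynomial time.

- **The optimal price of a boundary vertex.** RS² makes $O(I(G))$ queries per boundary vertex, where $I(G)=1+\sum_j1/\psi(2^j)$ (Theorem 1). The bound does not involve $m$, $\kappa$ or the degrees. For every prescribed profile below $t^{1/5}$, no algorithm does better (Theorem 3).

- **The gap between S² and the optimum.** S² can lose a factor of order $\log n$, the largest possible, on a graph that expands as well as the grid (Theorem 4). On vertex-transitive graphs, RS² pays $O(1)$ per boundary vertex and S² pays $O(\log\log n)$, in addition to one binary search per component. There are 4-regular Cayley graphs on which S² does pay $\Omega(\log\log n)$ (Theorem 2).

### 1.1 Related Work

Afshani et al. [1] find the cut with $O(|\partial C|\log(n/|\partial C|))$ search queries, and (1) improves on this for clustered cuts. The extensions of S² to graphs with given edge lengths [11] and to hypergraphs [6] keep a clustering parameter. Other work restricts the labeling, for instance by convexity [19]. Self-directed learners make at most $|\partial C|+1$ mistakes [18], but they see every label. Online mistake bounds [5, 14] are stated in terms of cut edges and effective resistances. Note that $|C|$ can be quadratic in $|\partial C|$.

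The closest geometric results concern counting cuts. Babson and Benjamini [3] and Timár [20] count minimal cutsets using short cycles, and Easo, Severo and Tassion [10] do so using transience. Bassil [2] treats vertex cutsets. Isoperimetric conditions for percolation that reach every dimension above one appeared in 2026; see Hartarsky, Severo and Teixeira [13] and the references there. A strategy with $q$ queries distinguishes at most $2^q$ labelings, so our upper bounds also count cuts. Our subject is finding the cut efficiently, and we claim no new result on percolation.

Several of our tools come from elsewhere. Repeatedly lengthening a short path is the idea behind the flow algorithm of Garg and Könemann [12], and it resembles Winnow [16]. Summing over the level sets of a distance function is region growing [15]. Our parity argument for short cycles follows [20]. For transitive graphs we use the isoperimetric argument of Coulhon and Saloff-Coste [7], together with the fact that slow growth forces a ring shape [4, 9]. We prove the versions that we need.

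## 2 Preliminaries and Problem Setup

Let $G=(V,E)$ be a connected graph with $n\ge4$ vertices, and let $f:V\to\{-1,+1\}$. We write $\operatorname{dist}$ for graph distance and $B(\rho)$ for the largest number of vertices in a ball of radius $\rho$. Logarithms are to base 2.

Deleting $C$ leaves $k$ connected components, and $k\le m+1$. The smallest has $\beta n$ vertices. A *witness* is a set that meets every component. By [8, Lemma 1], a random set of $\lceil\log(1/\beta\epsilon)/\log(1/(1-\beta))\rceil$ vertices is a witness with probability at least $1-\epsilon$. As in [8, Appendix D], we assume that a labeled witness is given and we count the remaining queries. Labels are noiseless, since independent noise can be handled by repetition [8, Proposition 1].

Let $L$ be the set of vertices labeled so far. An *open path* joins two oppositely labeled vertices of $L$, and its interior is nonempty and unlabeled. Any walk with these properties contains an open path. Let $\ell$ be the least number of edges in an open path, with $\ell=\infty$ if there is none. In this language, S² queries a midpoint of an open path with $\ell$ edges, and repeats until $\ell=\infty$.

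**Proposition 1.**

*(a) If $L$ is a witness and $\ell=\infty$, then $\partial C\subseteq L$ and $f$ is determined.*

*(b) When S² chooses a vertex $y$, we have $\operatorname{dist}(y,L)\ge\lfloor\ell/2\rfloor$.*

*Proof.* (a) Suppose a cut edge has an unlabeled end. Extend it inside the components of its two ends until each side first meets $L$. This gives an open path, a contradiction. So $C$ is known, and each component of $G-C$ contains a known label.

(b) A nearest labeled vertex to $y$ disagrees with one end of the bisected path. Hence $\ell\le\lceil\ell/2\rceil+\operatorname{dist}(y,L)$. ∎

Both algorithms thus end with all of $\partial C$ labeled. The number of labels needed to reach this state is called the $\partial C$-query complexity in [8]. Counting the witness, it is at least $|\partial C|$ for every algorithm. We compare S² with other algorithms in this measure.

## 3 The RS² Algorithm

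Put $J_0=\lfloor\log n\rfloor$. The algorithm has three parameters: nonnegative *rates* $\lambda_0,\dots,\lambda_{J_0-1}$, a *depth* $J\in\{0,\dots,J_0\}$, and a *horizon* $r$. All three will be computed from $G$.

The rates and the depth define a nondecreasing list $R(0),\dots,R(T-1)$. For $j=J-1,\dots,0$ in turn, it contains $\lceil n\lambda_j\rceil$ copies of $4^{-j-1}$. It ends with $n$ copies of $1$. We set $R(T)=1$.

Each vertex has a counter $c(v)$, initially $0$, and a weight $w(v)=R(c(v))$. The *weighted length* of an edge $uv$ is $\min\{w(u),w(v)\}$, which lies in $[4^{-J},1]$. Let $d$ be the resulting shortest path metric.

> **Algorithm 1: RS².** While an open path exists, let $P$ be one with the fewest edges, and perform the first step that applies.
>
> 1. **Bisect.** If $P$ has more than $r$ edges, query its midpoint.
> 2. **Stretch.** If some open path $Q$ has weighted length less than 37, select from each edge of $Q$ an endpoint with the smaller counter. Increase the counter of each selected vertex by one. Query every unlabeled vertex whose counter has reached $T$.
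> 3. **Probe.** Query a vertex $x$ of $P$ that maximizes $d(x,L)$.

Every edge of an open path has an unlabeled end, whose counter is below $T$. So no counter ever exceeds $T$.

Stretching pushes opposite labels apart. Each stretch advances a counter in $\partial C$, which limits how much weight can be created. On the other hand, probes end up far from each other, and in a well connected graph this takes a lot of weight. The analysis compares these two quantities.

### 3.1 Stopping Criterion

With a witness, Proposition 1(a) shows that the algorithm is correct when it stops. If no witness is known, one can query a random vertex whenever $\ell=\infty$ and continue until a budget is spent, as S² does. Our upper bounds on the other queries remain valid, because their proofs allow extra labels to arrive at any time.

## 4 Analysis

### 4.1 Complexity of the Graph

We use two notions, both of which depend on $G$ alone.

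**1. Isoperimetric profile.** For $S\subseteq V$, let $\partial S$ be the set of all endpoints of edges between $S$ and $V\setminus S$. Thus $\partial C=\partial\{v:f(v)=1\}$. For $1\le t\le n/2$ define
$$\psi(t)=\min\{|\partial S|:t\le|S|\le n-t\},\qquad I(G)=1+\sum_{j=0}^{J_0-1}\frac1{\psi(2^j)}.$$
The function $\psi$ is nondecreasing and at least 2.

**2. Admissible rates.** Set $\lambda_{J_0}=0$ and
$$\Phi(x)=\sum_{j<J_0}(\lambda_j-\lambda_{j+1})\,(x-4^{-j-1})_+ .$$
This function vanishes on $[0,4^{-J_0}]$. It has slope $\lambda_j$ on $(4^{-j-1},4^{-j})$ and slope $\lambda_0$ beyond $1$. So it is nondecreasing in $x$ and in each rate. For $u:V\to\mathbb R$, let $|\nabla u|(z)=\max_{y\sim z}|u(y)-u(z)|$.

**Definition 1.** The rates are *admissible* if $\sum_{z\in V}\Phi(|\nabla u|(z))\ge1$ whenever $\max u-\min u\ge8$.

**Lemma 1.** *Any rates with $\lambda_j\ge1/\psi(2^j)$ for all $j$ are admissible. Admissible rates with $1+\sum_j\lambda_j\le I(G)$ can be computed from $G$ in polynomial time.*

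The computation uses a linear program and does not require knowing $\psi$. We defer the proof to Appendix A.

### 4.2 The Query Complexity of RS²

**Theorem 1.** *Run RS² with the rates computed in Lemma 1, depth $J_0$ and horizon $n$. For every connected graph, every labeling and every witness, it recovers the labeling in polynomial time with at most*
$$300\,I(G)\,|\partial C|$$
*queries.*

Some remarks precede the proof.

**1.** Suppose $\psi(t)=\Omega(t^\varepsilon)$, or even $\psi(t)=\Omega(\log^{1+\varepsilon}t)$. Then $I(G)=O(1)$, and RS² is within a constant factor of optimal on every labeling. The bound (1) can be of order $|\partial C|\log n$ on such graphs, and so can the actual cost of S² (Appendix C.2).

**2.** A profile of order $\log^\alpha t$ gives a price of $O(\log^{1-\alpha}n)$ per boundary vertex when $0\le\alpha<1$, and $O(\log\log n)$ when $\alpha=1$. Appendix C.1 shows that each of these is tight. That is a statement about the worst graph with a given profile. We do not claim that RS² is optimal on every individual graph.

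**3.** Running RS² and S² side by side attains the smaller of their costs up to a factor of 2. We have not optimized the constants.

The theorem follows from the next lemma, which we state for all parameter values because Section 5 needs them.

**Lemma 2.** *With admissible rates, there are at most $T|\partial C|$ stretches. The number of queries in Steps 2 and 3 is at most*
$$|\partial C|\Big(300\Lambda+\Phi(4^{-J})\,B(r+9\cdot4^J)\Big),\qquad\text{where }\Lambda=1+\sum_{j<J}\lambda_j .$$

*Proof.* We may assume $C\neq\emptyset$. Note that $T\le n\Lambda+J\le2n\Lambda$.

Every open path contains a cut edge, and both ends of this edge lie in $\partial C$. Each stretch therefore advances a counter in $\partial C$. So there are at most $T|\partial C|$ stretches.

Define the *mass* of a vertex as $M_v=\sum_{i<c(v)}R(i)$, and let $M=\sum_vM_v$. A stretch adds $w(v)$ to the mass of each selected vertex $v$. This is the weighted length of an edge of $Q$ that selected $v$, and each edge selects one vertex. So a stretch adds less than 37 to $M$, and at the end
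$$M\le37\,T|\partial C|\le74\,n\Lambda|\partial C|.\tag{2}$$
A vertex queried in Step 2 has mass at least $n$. Hence Step 2 makes at most $M/n$ queries.

**Claim 1.** *When $x$ is chosen in Step 3, $d(x,L)\ge18$.*

To see this, assign to each vertex of $P$ a $d$-nearest vertex of $L$. The ends of $P$ are assigned to themselves. So some edge $yy'$ of $P$ has its ends assigned to oppositely labeled vertices. Join $y$ and $y'$ to these vertices by $d$-shortest paths. The resulting walk contains an open path. Since Step 2 did not apply, $d(y,L)+1+d(y',L)\ge37$, which proves the claim.

Weights never decrease, so the probes are pairwise at distance at least 18 in the final metric. From now on $d$ and $w$ denote final values. Suppose there are at least two probes. For a probe $x$, let
$$u_x=\min\{d(x,\cdot),8\},\qquad A_x=\{z:d(x,z)<9\}.$$
The sets $A_x$ are disjoint, and $u_x$ takes the values $0$ and $8$. Also $|\nabla u_x|(z)\le w(z)$ for all $z$, and $|\nabla u_x|$ vanishes outside $A_x$. Admissibility gives
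$$\sum_{z\in A_x}\Phi(w(z))\ge1.\tag{3}$$

If $w(z)=4^{-i}$, then the counter of $z$ has passed all smaller entries of the list. Therefore
$$\Phi(w(z))-\Phi(4^{-J})=\sum_{j=i}^{J-1}3\lambda_j4^{-j-1}\le 3M_z/n .$$
Each probe is within $r$ edges of $\partial C$, so each $A_x$ is within $r+9\cdot4^J$ edges of $\partial C$. Summing (3) bounds the number of probes by
$$3M/n+|\partial C|\,B(r+9\cdot4^J)\,\Phi(4^{-J}).$$
Add the $M/n$ queries of Step 2, add one for the case of a single probe, and apply (2). ∎

*Proof of Theorem 1.* With $r=n$, Step 1 never applies. With $J=J_0$ we have $\Phi(4^{-J})=0$ and $\Lambda\le I(G)$. Lemma 2 gives the query bound, and Proposition 1(a) gives correctness. There are at most $n+T|\partial C|=O(n^2\log n)$ iterations, and each consists of shortest path computations. ∎

## 5 Active Learning on Vertex-Transitive Graphs

A graph is vertex-transitive if any vertex can be mapped to any other by an automorphism. Tori, hypercubes and all Cayley graphs are examples, so the class is a natural extension of the grid. Neither (1) nor Theorem 1 settles it. A square torus cut into two equal bands has $\kappa$ of order $\sqrt n$, and a long torus of bounded width has $I(G)$ of order $\log n$.

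### 5.1 Local Cuts

We view edge sets as vectors over $\mathbb F_2$. An edge set is a *cut*, possibly empty, if it consists of all edges leaving some vertex set. Equivalently, it meets every cycle in an even number of edges. Call it an *$r$-local cut* if it meets every cycle of length at most $r$ evenly. It then has even parity along every closed walk of length at most $r$.

Let $h_r$ be the dimension of the space of $r$-local cuts modulo cuts. By duality, $h_r$ is the codimension, in the cycle space, of the span of the cycles of length at most $r$. Let $\sigma_r$ be the least size of a vertex cover of an $r$-local cut that is not a cut, with $\sigma_r=\infty$ if $h_r=0$.

For any sequence of queries, let $F$ be the current set of cut edges with both ends labeled. An *epoch* is a maximal period during which $F$ is constant. Within an epoch $\ell$ never increases. A midpoint query on a shortest open path either ends the epoch or reduces $\ell$ to at most $\lceil\ell/2\rceil$. So an epoch whose first finite value of $\ell$ is $\ell_0$ contains at most $\lceil\log\ell_0\rceil$ such queries.

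Let $N(r)$ be the number of epochs in which $r<\ell<\infty$ at some time. Then Step 1 of RS² makes at most $N(r)\lceil\log n\rceil$ queries. Since $\lceil\log\ell_0\rceil$ counts the $j\ge0$ with $2^j<\ell_0$, the number of queries of S² is at most
$$\sum_{0\le j<\lceil\log n\rceil}N(2^j).\tag{4}$$

**Lemma 3.** *On every connected graph,*
$$N(r)\le\min\big\{\,|\partial C|,\ \ k-1+h_r,\ \ k-1+|\partial C|/\sigma_r\,\big\}.$$

*Proof.* We first show that $F$ is an $r$-local cut whenever $\ell>r$. A cycle with fewer than two labeled vertices misses $F$. Any other cycle of length at most $r$ is divided into arcs by its labeled vertices. An even number of these arcs have opposite end labels. None of them is an open path, so they are exactly the edges of $F$ on the cycle.

Write $N=N(r)$, and choose one time with $r<\ell<\infty$ in each of the $N$ epochs. The values of $F$ at these times satisfy
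$$F_1\subsetneq\dots\subsetneq F_N\subsetneq F_{N+1}:=C .$$
The sets $Z_i=F_{i+1}\setminus F_i$ are disjoint nonempty $r$-local cuts, so they are linearly independent. The cuts contained in $C$ form a space of dimension $k-1$. Hence $N\le k-1+h_r$, and at most $k-1$ of the $Z_i$ are cuts.

Let $U_i$ be the set of vertices of $\partial C$ that are unlabeled at the $i$th chosen time and, if $i<N$, labeled at the next. The $U_i$ are disjoint, and $U_i$ covers $Z_i$. Thus $|U_i|\ge1$ always, and $|U_i|\ge\sigma_r$ unless $Z_i$ is a cut. This gives the other two bounds. ∎

### 5.2 Near Optimality of RS² and the Gap for S²

**Theorem 2.** *There is an absolute constant $c_0$ such that (a) and (b) hold for every connected vertex-transitive graph, every labeling with $k$ components and every witness.*

*(a) With parameters computed from $G$, RS² runs in polynomial time and makes at most $c_0|\partial C|+k\lceil\log n\rceil$ queries.*

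*(b) S² makes at most $c_0|\partial C|\log\log n+k\lceil\log n\rceil$ queries.*

*(c) There are arbitrarily large 4-regular Cayley graphs, with labelings that have $k=2$, $\beta\ge1/4$ and $|\partial C|=\Theta(\sqrt n)$, on which S² makes $\Omega(|\partial C|\log\log n)$ queries. This holds for every witness of at most $|\partial C|/8$ vertices and every rule for breaking ties.*

The additive term cannot be removed. On a cycle with $k$ even, an equally spaced witness with alternating labels is consistent with at least $\lfloor n/k\rfloor^k$ labelings. In (c), the random phase of S² produces a witness of the required size with probability $1-o(1)$.

The proof depends on the first scale at which balls grow slowly. Put $s_i=(3^i-1)/2$, so that $s_{i+1}=3s_i+1$. Let $i^*$ be the least $i$ with $B(s_{i+1})<4B(s_i)$. Set $s=s_{i^*}$ and $\omega=B(s)/(s+1)$. By the choice of $i^*$,
$$B(s_i)\ge4^i\ge s_i+1\qquad(i\le i^*).\tag{5}$$
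The next lemma says that the graph expands below scale $s$ and resembles a ring above it. Its proof is in Appendix B.

**Lemma 4.** *Let $G$ be connected and vertex-transitive, with diameter $D$.*

*(i) $\psi(t)\ge\min\{t,B(s)\}^{1/5}/72$. If $t\ge B(s)$, then also $\psi(t)\ge\omega/24$.*

*(ii) $h_r\le1$ for $r\ge8s+4$.*

*(iii) $B(H)\le16H\omega$ for $s+1\le H\le\lfloor D/2\rfloor-4s-2$.*

*(iv) $\sigma_r\ge B(s_i)^2\big/\big(8\cdot3^iB(s_{i+1})\big)$ whenever $2\cdot3^i\le r$.*

*Proof of Theorem 2(a).* Let $J=\lceil\log B(s)\rceil$. By (5), $s+1\le4^J$.

Suppose first that $D\ge100\cdot4^J$, which implies $J\le J_0$. Use depth $J$, horizon $r=8s+4$, and the rates
$$\lambda_j=72\cdot2^{-j/5}\quad(j<J),\qquad\lambda_j=24/\omega\quad(j\ge J).$$
They are admissible by Lemmas 1 and 4(i), and $\Lambda=O(1)$. We have $r+9\cdot4^J\le17\cdot4^J$, so Lemma 4(iii) gives
$$\Phi(4^{-J})\,B(r+9\cdot4^J)\le\frac{24}{\omega}\,4^{-J}\cdot16\cdot17\cdot4^J\omega=O(1).$$
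By Lemma 2, Steps 2 and 3 make $O(|\partial C|)$ queries and there are $O(n^2)$ stretches. By Lemmas 3 and 4(ii), Step 1 makes at most $k\lceil\log n\rceil$ queries.

Now suppose that $D<100\cdot4^J$, so that $D<400B(s)^2$. We use the inequality $B(\rho+\rho')\le B(\rho)B(\rho')$. If $D\le40(s+1)$, then
$$n\le B(3s+1)^{40}\le(4B(s))^{40}.$$
Otherwise Lemma 4(iii) applies with $H=\lceil D/4\rceil$, and $n\le B(H)^4\le(16D\,B(s))^4$. In both cases $\log n=O(1+\log B(s))$. Lemma 4(i) then gives
$$I(G)\le1+72\sum_{j\ge0}2^{-j/5}+\frac{72\log n}{B(s)^{1/5}}=O(1),$$
and Theorem 1 applies. ∎

*Proof of Theorem 2(b).* We bound the terms $N(r)$ of (4), where $r$ is a power of two. The first is $N(1)\le|\partial C|$. For $r\ge2$, let $q$ be the largest integer with $2\cdot3^q\le r$. Each $q$ arises from at most two values of $r$.

If $r\ge8s+4$, then $N(r)\le k$ by Lemmas 3 and 4(ii). If $q\le15\log\log n$, we use $N(r)\le|\partial C|$. There are $O(\log\log n)$ terms of this second kind.

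In the remaining case $r<8s+4=4\cdot3^{i^*}$, so $q\le i^*$. Some integer $i\in[q/2,q]$ must satisfy $B(s_{i+1})\le B(s_i)^{1.1}$. Otherwise $\log n\ge\log B(s_{q+1})\ge1.1^{q/2}$, contrary to $q>15\log\log n$. For this $i$, Lemma 4(iv) and (5) give
$$\sigma_r\ge\frac{B(s_i)^{0.9}}{8\cdot3^i}\ge\frac18\Big(\frac{4^{0.9}}3\Big)^i\ge\frac{1.07^{\,q}}8 .$$
By Lemma 3, $N(r)\le k+8\cdot1.07^{-q}|\partial C|$. The last terms form a geometric series, so summing over $r$ proves the bound. ∎

Part (c) is proved in Appendix C.3.

## References

[1] P. Afshani, E. Chiniforooshan, R. Dorrigiv, A. Farzan, M. Mirzazadeh, N. Simjour and H. Zarrabi-Zadeh. On the complexity of finding an unknown cut via vertex queries. COCOON, 2007.

[2] J. Bassil. Counting minimal vertex cutsets and a gap at 1 for site percolation on vertex-transitive graphs. arXiv:2610.08261, 2026.

[3] E. Babson and I. Benjamini. Cut sets and normed cohomology with applications to percolation. Proc. Amer. Math. Soc., 1999.

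[4] I. Benjamini, H. Finucane and R. Tessera. On the scaling limit of finite vertex transitive graphs with large diameter. Combinatorica, 2017.

[5] N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. Random spanning trees and the prediction of weighted graphs. JMLR, 2013.

[6] I. Chien, H. Zhou and P. Li. HS²: Active learning over hypergraphs with pointwise and pairwise queries. AISTATS, 2019.

[7] T. Coulhon and L. Saloff-Coste. Isopérimétrie pour les groupes et les variétés. Rev. Mat. Iberoamericana, 1993.

[8] G. Dasarathy, R. Nowak and X. Zhu. S²: An efficient graph based active learning algorithm with application to nonparametric classification. COLT, 2015. arXiv:1506.08760.

[9] M. DeVos and B. Mohar. Small separations in vertex-transitive graphs. Electron. Notes Discrete Math., 2006.

[10] P. Easo, F. Severo and V. Tassion. Counting minimal cutsets and $p_c<1$. Forum Math. Pi, 2025.

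[11] E. En Gad, A. Gadde, A. S. Avestimehr and A. Ortega. Active learning on weighted graphs using adaptive and non-adaptive approaches. arXiv:1605.05710, 2016.

[12] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput., 2007.

[13] I. Hartarsky, F. Severo and A. Teixeira. Weighted isoperimetry implies percolation. arXiv:2609.07768, 2026.

[14] M. Herbster and M. Pontil. Prediction on a graph with a perceptron. NIPS, 2006.

[15] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM, 1999.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[17] G. A. Margulis. Explicit constructions of graphs without short cycles and low density codes. Combinatorica, 1982.

[18] G. Sokolov, M. Thiessen, M. Akhmejanova, F. Vitale and F. Orabona. Self-directed learning of convex labelings on graphs. arXiv:2409.01428, 2024.

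[19] M. Thiessen and T. Gärtner. Active learning of convex halfspaces on graphs. NeurIPS, 2021.

[20] Á. Timár. Cutsets in infinite graphs. Combin. Probab. Comput., 2007.

[21] B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. Combinatorica, 1991.

## A Proof of Lemma 1

Since $\Phi$ is nondecreasing in each rate, it suffices to treat $\lambda_j=1/\psi(2^j)$. These rates are nonincreasing in $j$, so
$$\Phi(x)\ge\tfrac34\lambda_jx\qquad\text{for }x\ge4^{-j}.\tag{6}$$

Let $\max u-\min u\ge8$, and order the vertices by increasing value of $u$. Let $S_t$ be the set of the first $t$ vertices, and let $\gamma_t$ be the gap between the $t$th value and the next. Put $j(t)=\lfloor\log\min\{t,n-t\}\rfloor$, and call $t$ *good* if $\gamma_t\ge4^{-j(t)}$.

At most $2^{j+1}$ indices have $j(t)=j$. So the gaps that are not good sum to at most $\sum_j2^{j+1}4^{-j}=4$, and the good gaps sum to at least 4.

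If $t$ is good and $z\in\partial S_t$, then $|\nabla u|(z)\ge\gamma_t\ge4^{-j(t)}$. Since $|\partial S_t|\ge\psi(2^{j(t)})$, (6) gives
$$\frac{\Phi(|\nabla u|(z))}{|\nabla u|(z)}\ge\frac3{4|\partial S_t|}.$$
For fixed $z$, the gaps $\gamma_t$ with $z\in\partial S_t$ lie within the range of $u$ on $z$ and its neighbors. They therefore sum to at most $2|\nabla u|(z)$. It follows that
$$\sum_z\Phi(|\nabla u|(z))\ \ge\sum_{t\text{ good}}\ \sum_{z\in\partial S_t}\frac{\gamma_t}2\cdot\frac3{4|\partial S_t|}\ \ge\ \frac32 .$$

For the computation, we minimize $\sum_j\lambda_j$ over nonincreasing admissible rates. Fix such rates and an ordered pair $(x,y)$ of distinct vertices. The minimum of $\sum_z\Phi(|\nabla u|(z))$ subject to $u(x)-u(y)\ge8$ is the value of the linear program
$$\min\sum_{z,j}(\lambda_j-\lambda_{j+1})\,e_{z,j}$$
with constraints $u(x)-u(y)\ge8$, $e_{z,j}\ge0$, and $e_{z,j}\ge\pm(u(z')-u(z))-4^{-j-1}$ for $z'\sim z$.

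The rates occur only in the objective, so in the dual they occur only on the right-hand side. By strong duality, the condition that the value is at least 1 is a linear system in the rates and the dual variables. Imposing this system for every pair gives one linear program of polynomial size. The rates $1/\psi(2^j)$ are feasible, so its optimum is at most $I(G)-1$. ∎

## B Proof of Lemma 4

For each ordered pair of vertices at distance at most $\rho$, choose a geodesic uniformly at random. By transitivity, every vertex lies on the same expected number of these geodesics, and this number is at most $(\rho+1)B(\rho)$. So for every $U\subseteq V$,
$$\#\{(x,y):\operatorname{dist}(x,y)\le\rho,\ \text{every geodesic from }x\text{ to }y\text{ meets }U\}\le|U|(\rho+1)B(\rho).\tag{7}$$

**(i)** We first show that for every integer $\rho\ge0$,
$$\psi(t)\ge\frac{\min\{t,B(\rho)\}}{24(\rho+1)}.\tag{8}$$
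Let $t\le|S|\le n/2$, and let $\rho_1$ be the least radius with $B(\rho_1)\ge2|S|$. Then $1\le\rho_1\le D$. At least $|S|B(\rho_1)/2$ pairs in $S\times(V\setminus S)$ are within distance $\rho_1$. By (7),
$$|\partial S|\ge\frac{|S|}{2(\rho_1+1)}.$$
This gives (8) if $\rho_1\le\rho$.

Otherwise, place balls of radius $\rho$ at spacing $2\rho+1$ along a geodesic that starts at the center of a ball of radius $\rho_1-1$. The larger ball contains
$$1+\Big\lfloor\frac{\rho_1-1-\rho}{2\rho+1}\Big\rfloor\ge\frac{\rho_1}{3\rho+1}$$
of these disjoint balls. Hence $2|S|>B(\rho)\rho_1/(3\rho+1)$, and (8) follows again.

Taking $\rho=s$ proves the second assertion of (i). For the first, put $t'=\min\{t,B(s)\}$, and let $i\le i^*$ be least with $B(s_i)\ge t'$. By (5), $4^{i-1}\le t'$. So $s_i+1\le3^i\le3(t')^{4/5}$. Now apply (8) with $\rho=s_i$.

**(ii)** We use the following property.

> (∗) If $x$ is the middle vertex of a geodesic with $4s+2$ edges, then every $y$ with $\operatorname{dist}(x,y)\le2s+1$ is within distance $2s$ of that geodesic.

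If this failed, the balls of radius $s$ about $x$, $y$ and the two ends would be disjoint. They all lie within distance $3s+1$ of $x$, which contradicts $B(3s+1)<4B(s)$.

Suppose $h_r>0$. Let $\Gamma$ be a shortest cycle outside the span of the cycles of length at most $r$. Distances along $\Gamma$ equal distances in $G$, because a shortcut would express $\Gamma$ as a sum of shorter cycles. Since $\Gamma$ has more than $8s+4$ edges, (∗) applies at each of its vertices. No vertex can then be at distance exactly $2s+1$ from $\Gamma$. So all vertices are within distance $2s$ of $\Gamma$.

Fix for each vertex $y$ a shortest path to $\Gamma$, ending at $\pi(y)$. For an edge $yy'$, combine the edge, the two fixed paths, and a shortest arc of $\Gamma$ from $\pi(y)$ to $\pi(y')$. This is a closed walk of length at most $8s+2\le r$. Add these walks over the edges of any cycle. The fixed paths cancel, so modulo short cycles the given cycle equals an even subgraph of $\Gamma$. Such a subgraph is empty or all of $\Gamma$. Thus $h_r=1$.

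**(iii)** Let $x$ be a middle vertex of a geodesic $\gamma$ with $D$ edges. Suppose some vertex within distance $H$ of $x$ is more than $2s$ from $\gamma$. Then some such vertex is at distance exactly $2s+1$ from $\gamma$. Its nearest point on $\gamma$ is within $H+2s+1$ of $x$, and so has at least $2s+1$ edges of $\gamma$ on each side. This contradicts (∗).

The ball of radius $H$ about $x$ therefore lies within distance $2s$ of a segment with $2H+4s+1$ vertices. Cut the segment into at most $H/(s+1)+3\le4H/(s+1)$ pieces, each with at most $2s+3$ vertices. The balls of radius $3s+1$ about the centers of the pieces cover the original ball. Each has fewer than $4B(s)$ vertices, which proves (iii).

**(iv)** Let $Z$ be an $r$-local cut that is not a cut, and let $U$ cover it. Put $\rho=s_i$, so that $4\rho+2\le r$. For $\operatorname{dist}(x,y)\le\rho$, let $\chi(x,y)\in\mathbb F_2$ be the parity of $Z$ along a geodesic from $x$ to $y$. It does not depend on the geodesic.

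Let $g(x)$ be a most frequent value of $\chi(x,\cdot)$ on the ball of radius $\rho$ about $x$. Let $Y_x$ be the part of the ball where this value is taken, so $|Y_x|\ge B(\rho)/2$. Since $Z$ is not the cut defined by $g$, some edge $xx'$ satisfies
$$g(x)+g(x')+\mathbf 1[xx'\in Z]=1 .$$
For $y\in Y_x$ and $y'\in Y_{x'}$, the walk from $y$ through $x$ and $x'$ to $y'$ has odd parity and length at most $2\rho+1$. So every geodesic from $y$ to $y'$ has odd parity and meets $U$. By (7),
$$B(\rho)^2/4\le|U|\,(2\rho+2)\,B(2\rho+1).$$
Finally, $\rho+1\le3^i$ and $2\rho+1\le s_{i+1}$. ∎

## C The Tightness of the Bounds

### C.1 Parameter Optimality of RS²

The next theorem applies to any algorithm that outputs the labeling, whether or not it queries all of $\partial C$.

**Theorem 3.** *Let $\varphi:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\varphi(t)\le t^{1/5}$. Let $n\ge64$ and $H$ be powers of two with $2\varphi(n)\le H\le n^{1/4}$. There is a connected $n$-vertex subgraph of $\mathbb Z^2$ with $\psi\ge\varphi/10$, and a family $\mathcal F$ of labelings with a common labeled witness. Each labeling has $k=2$, $\beta\ge1/4$ and $|\partial C|=2H$, and*
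$$\log|\mathcal F|\ge\frac{|\partial C|}{64}\Big(1+\sum_{0\le j<\log n}\frac1{\varphi(2^j)}\Big).$$

**Remark.** With its random bits fixed, an algorithm making $q$ queries is correct on at most $2^q$ members of $\mathcal F$. So success with probability $1/2$ requires $q\ge\log|\mathcal F|-1$, which matches Theorem 1. The cap $t^{1/5}$ is mild, since imposing it changes the sum by $O(1)$.

*Proof.* Write $H=2^K$ and $X=n/(4H)$. For $0\le i<K$, define
$$n_i=\#\{0\le j<\log n:\varphi(2^j)\le2^i\},\qquad p_i=2^{\lceil n_i/4\rceil}.$$
Then $n_i\ge4i+1$. The $p_i$ are nondecreasing powers of two with $p_i\le2n^{1/4}\le X$.

The vertices are the points $(x,y)$ with $0\le x<4X$ and $0\le y<H$. Keep all horizontal edges. Keep the edge from $(x,y-1)$ to $(x,y)$ exactly when $p_{\nu(y)}$ divides $x$, where $\nu(y)$ is the exponent of 2 in $y$. The columns divisible by $p_{K-1}$ keep all their edges. There are at least $H$ of these *full* columns.

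*The profile.* Let $S$ be a nonempty proper vertex set with $e$ boundary edges. Degrees are at most 4, so $|\partial S|\ge e/2$. If $e\ge H/2$, then $|\partial S|\ge\varphi(n)/2$ and we are done.

Otherwise choose $i$ with $2^i\le e<2^{i+1}$. Some full column has no boundary edge. After complementing $S$ if necessary, this column misses $S$. Then so does every row that has no boundary edge.

Group the rows into consecutive bands of $2^{i+1}$. Each band contains a row that misses $S$. Within a band, each column divisible by $p_i$ is connected, so it contains a boundary edge if it meets $S$. Consequently $S$ meets at most $e$ rows. In each of them it consists of at most $e$ intervals, which together contain at most $e$ multiples of $p_i$. Therefore
$$|S|\le2e^2p_i\le2^{2i+4+n_i/4}\le2^{3n_i/4+7/2}.$$
If $n_i\ge18$, then $|S|\le2^{n_i-1}$ and $\varphi(|S|)\le2^i\le2|\partial S|$. If $n_i\le17$, then $\varphi(|S|)\le|S|^{1/5}<10$. Hence $\psi\ge\varphi/10$.

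*The labelings.* Put $x_0=X$. For $y=1,\dots,H-1$, choose any integer $x_y$ with
$$\lfloor x_y/p_{\nu(y)}\rfloor=\lfloor x_{y-1}/p_{\nu(y)}\rfloor .$$
All the $x_y$ lie in $[X,2X)$. Label $(x,y)$ positive exactly when $x\le x_y$. Each row is cut once and no vertical edge is cut. The two classes are connected through columns $0$ and $2X$, and each has at least $n/4$ vertices. The two ends of row $0$ form a common witness.

There are $p_{\nu(y)}$ choices for $x_y$, so
$$\log|\mathcal F|=\sum_{i<K}\frac H{2^{i+1}}\log p_i\ \ge\ \frac H8\sum_{i<K}\frac{n_i}{2^i}\ \ge\ \frac H{16}\sum_{j<\log n}\frac1{\varphi(2^j)} .$$
For the last step, each $j$ is counted in $n_i$ for $i=\lceil\log\varphi(2^j)\rceil<K$. The final sum is at least 1, which gives the stated bound. ∎

### C.2 Two Linked Grids

By (4) and Lemma 3, S² never makes more than $|\partial C|\lceil\log n\rceil$ queries. The following gap is therefore the largest possible.

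**Theorem 4.** *There are arbitrarily large graphs of maximum degree 5 with $\psi(t)\ge\sqrt t/5$, so that RS² learns every labeling with $O(|\partial C|)$ queries. Each has a labeling with $k=2$, $\beta=1/2$ and $|\partial C|=\Theta(\sqrt n)$ on which S² makes $\Omega(|\partial C|\log n)$ queries, from any witness of at most $|\partial C|/8$ vertices.*

*Proof.* Let $X=q^2$ for a large integer $q$. Take two copies of the $X\times X$ grid, and divide each into $X$ cells of size $q\times q$. Join the two copies of the lower left vertex of each cell by an edge, called a *link*.

*The profile.* Let $S$ have $e$ boundary edges, and let $t\le|S|\le n-t$. In a square grid, a set of $a$ vertices that is at most half of the grid has at least $\sqrt a$ boundary edges [21]. So in each copy, the minority side of the partition has at most $e^2$ vertices.

If both copies have the same majority side, then $t\le2e^2$. Otherwise, each linked pair of cells either contains a boundary edge or has one cell wholly in a minority. Then $X\le e+2e^2/X$, which gives $e\ge X/2$. In both cases $e\ge\sqrt t/2$, and $|\partial S|\ge2e/5\ge\sqrt t/5$.

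*The cost of S².* Label one copy positive and the other negative, so that $|\partial C|=2X$. Let $\rho=\lfloor(q-1)/3\rfloor$. For a link, let $j$ and $j'$ be the distances from its ends to $L$ within their own copies, truncated at $\rho$. Only queries at distance less than $\rho$ from the link change these numbers. These regions are disjoint for different links.

Suppose a query $y$ lowers $j$ to $i$. We claim that
$$i+j'+2\ge(j+j'+2)/2 .$$
This is clear if $j'=\rho$. Otherwise Proposition 1(b) gives $\lfloor\ell/2\rfloor\le i+1+j'<2\rho$. The bisected path then stays within distance $3\rho<q$ of our link, so it crosses this link and no other. Hence $\ell\ge j+j'+1$, and the claim follows. The same argument applies to queries that lower $j'$.

For at least $3X/4$ links the witness misses the region, so $j+j'+2$ starts at $2\rho+2$. It ends at 2 by Proposition 1(a). Each such region therefore receives at least $\log(\rho+1)=\Omega(\log n)$ queries. ∎

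### C.3 A Cayley Graph of Large Girth

*Proof of Theorem 2(c).* We start from the generators used by Margulis [17]. By Sanov's theorem, the integer matrices
$$a=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad b=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
generate a free group. A word of length $t$ has entries of absolute value at most $3^t$. Let $p$ be a large prime, and let $\rho$ be the largest integer with $3^{4\rho}<p-1$. Then no nonempty reduced word of length at most $4\rho$ is the identity modulo $p$.

*The graph.* Put $X=32p^3$. Let $G$ be the Cayley graph of $\mathrm{SL}_2(\mathbb F_p)\times\mathbb Z_X$ under right multiplication by $\mathbf a=(a,1)$, $\mathbf b=(b,0)$ and their inverses. Then $n=\Theta(p^6)$ and $\rho=\Theta(\log n)$. The second coordinate divides $G$ into layers $1,\dots,X$.

The $\mathbf a$-edges between two consecutive layers form a perfect matching. Contracting it turns these two layers into the Cayley graph of $\mathrm{SL}_2(\mathbb F_p)$ with generators $b$ and $aba^{-1}$. These are transvections with different fixed lines, so they generate the group. A finite connected vertex-transitive graph has no cut vertex. Hence two consecutive layers induce a connected graph, and it stays connected when both ends of one matching edge are removed.

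*The labeling.* Label layers $1,\dots,X/2$ positive, together with the path formed by $\mathbf a^i$ for $X/2<i\le3X/4$. Label everything else negative. The positive class is connected. By the preceding paragraph, layers $X/2+1,\dots,X$ stay connected when $\mathbf a^i$ is removed from layer $i$ for every $i$. The negative vertices among those removed are attached to the rest by $\mathbf b$-edges. So $k=2$ and $\beta\ge1/4$, and
$$3X/4\le|\partial C|\le4p^3+3X/4+1\le X .$$

*The cost of S².* For $X/2<i\le3X/4$, let $T_i^{\pm}$ be the set of vertices $\mathbf a^iu$, where $u$ is a reduced word of length at most $\rho$ that begins with $\mathbf b^{\pm1}$. Call $|u|$ the *depth* of such a vertex.

All these vertices are distinct. Indeed, if $\mathbf a^iu=\mathbf a^{i'}u'$, then comparing layers gives $|i-i'|\le2\rho$. So $u^{-1}\mathbf a^{i'-i}u'$ has length at most $4\rho$ and must be trivial in the free group. This forces $i=i'$ and $u=u'$. In particular, a vertex of depth less than $\rho$ has as its neighbors one parent and three children.

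Fix $i$. Let $j^\pm$ be the least depth of a labeled vertex in $T_i^\pm$, or $\rho$ if there is none. Suppose S² queries $y\in T_i^+$ at depth $h<j^+$. We claim that
$$h+j^-+1\ge(j^++j^-+1)/2 .$$
This is clear if $j^-=\rho$. Otherwise Proposition 1(b) gives $\lfloor\ell/2\rfloor\le h+j^-$. In at least one direction, the bisected path leaves $y$ through a child. It then descends until it meets a labeled vertex or reaches depth $\rho$, so $\lceil\ell/2\rceil\ge j^+-h$. Thus $j^+-h\le h+j^-+1$, which is the claim. The same holds with the signs exchanged.

For at least $X/8$ values of $i$, the witness misses $T_i^+\cup T_i^-$, so $j^++j^-+1$ starts at $2\rho+1$. It ends at 3, because both vertices of depth 1 belong to $\partial C$. S² therefore makes at least
$$\frac X8\,\log\frac{2\rho+1}3=\Omega\big(|\partial C|\log\log n\big)$$
queries. ∎
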